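\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[square,numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\GMMS}{\textup{\textsc{gmms}}}
\newcommand{\MMS}{\textup{\textsc{mms}}}
\newcommand{\EFO}{\textup{\textsc{ef1}}}
\newcommand{\EFX}{\textup{\textsc{efx}}}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}

\title{Groupwise Maximin Shares: More Than Two Thirds for Each\\ Number of Additive Agents, and a Constant for XOS Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
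\maketitle

\begin{abstract}
An allocation of indivisible goods is $\alpha$-approximately \emph{groupwise maximin share fair} ($\alpha$-\GMMS) if every agent gets an $\alpha$ fraction of her maximin share inside every group that contains her. For additive valuations, the guarantee $\phi-1\approx0.618$ of Amanatidis, Korfiati, Markakis and Santorinaios was recently raised to $2/3$, and nothing larger was known for any $n\ge4$ agents. For every $n\ge3$ we compute, in strongly polynomial time, a complete $\alpha_n$-\GMMS{} allocation, where
\[
\alpha_n=\frac{4}{3+\sqrt{9-8/n}}>\frac23+\frac{4}{27n}.
\]
This improves the best known factor for each $n\ge 3$, although the gain over $2/3$ vanishes as $n$ grows. We then show that a constant guarantee does not need additivity. For any number of agents with XOS valuations, there is a complete $9/52$-\GMMS{} allocation that also has at least $3/4$ of the optimal Nash welfare. For monotone submodular valuations with integer values, a complete $1/10$-\GMMS{} allocation can be found in polynomial time with value queries.
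\end{abstract}

\section{Introduction}

Fair division asks how resources should be shared by agents who value them differently. When the resources are indivisible goods, the classical requirements of proportionality and envy-freeness cannot always be met, and one works with relaxations. The most studied ones are envy-freeness up to one good (\EFO) \cite{LMMS04,Budish11}, envy-freeness up to any good (\EFX) \cite{CKMPSW19}, and maximin share fairness (\MMS) \cite{Budish11}. The last of these compares an agent's bundle with what she could secure by splitting the goods into one part per agent and taking the worst part.

The maximin share ignores how the other agents' goods are distributed. \emph{Groupwise maximin share fairness} (\GMMS), due to Barman et al.~\cite{BBMN18}, takes this into account by applying the same test to every group of agents and the goods that the group holds. An agent's target now depends on the allocation under construction, and progress has been slower than for \MMS. For additive valuations the guarantee rose from $1/2$ \cite{BBMN18} to $4/7$ \cite{AMN20,CKMS21}. Amanatidis, Korfiati, Markakis and Santorinaios \cite{AKMS26} then obtained $\phi-1\approx0.618$, with $2/3$ for four agents and $(\sqrt{10}-1)/3$ for three. Most recently, Amanatidis, Korfiati and Santorinaios \cite{AKS26} obtained $2/3$ for all $n$. We address two questions that these results leave open: whether $2/3$ can be exceeded when $n\ge4$, and whether a constant can be guaranteed without additivity. The second is raised in \cite{AKMS26}.

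\noindent\textbf{Our Contributions.} We strengthen the \GMMS{} guarantee in both directions.
\begin{itemize}[leftmargin=20pt]
\item For $n\ge3$ additive agents we compute an $\alpha_n$-\GMMS{} allocation, where $\alpha_n=4/(3+\sqrt{9-8/n})$ (Theorem~\ref{thm:main}). This is strictly larger than the previous best for every such $n$; see Table~\ref{tab}. The allocation is also $(1-\frac1{2n})$-\EFO{} and $3/5$-\EFX.
\item For any number of XOS agents we prove that a $9/52$-\GMMS{} allocation exists, and that it can be chosen to have $3/4$ of the optimal Nash welfare (Theorem~\ref{thm:xos}). To our knowledge, no constant was known even for submodular valuations.
\item For any number of monotone submodular agents with integer values, we compute a $1/10$-\GMMS{} allocation in polynomial time with value queries (Theorem~\ref{thm:sub}).
\end{itemize}
The first result has two limitations. Since $\alpha_n\to2/3$, we do not obtain a constant above $2/3$ that is valid for all $n$. Also, its envy guarantees are weaker than the exact \EFO{} of \cite{AKMS26,AKS26} and the $(\phi-1)$-\EFX{} of \cite{AKMS26}.

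\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
$n$ & 3 & 4 & 5 & 6 & 8 & 10 & 20\\
\midrule
Best of \cite{AKMS26,AKS26} & 0.720 & 0.666 & 0.666 & 0.666 & 0.666 & 0.666 & 0.666\\
Theorem~\ref{thm:main} & 0.725 & 0.708 & 0.699 & 0.693 & 0.686 & 0.682 & 0.674\\
\bottomrule
\end{tabular}
\caption{\GMMS{} guarantees for additive valuations, rounded down.}\label{tab}
\end{table}

\noindent\textbf{Technical Considerations.} The first two phases of our additive algorithm are those of \cite{AKS26}: a matching with prices, followed by one round of picks. In the envy-cycle elimination that comes next, an agent may trade a good of value $1$ for many tiny goods worth barely more. If somebody else holds two goods of value $1$, her ratio is then about $2/3$, whatever $n$ is. We allow such a trade only above a threshold, which depends on both her matched good and her pick. An agent who trades is protected by the threshold. An agent who does not trade keeps a large good, and this limits the number of valuable bundles that can count against her. Thresholds of this kind go back to Kurokawa \cite{Kurokawa17}. They are used for pairwise shares in \cite{AKS26}, and for \GMMS{} with three agents in \cite{AKMS26}. Our counting step adapts the pair-deletion argument of \cite{ABM18,AKMS26}. What is new is a choice of thresholds, and an analysis, that work for every $n$.

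Without additivity, controlling envy is not enough. Take $n$ copies of each of $n$ types of goods, and let the value of a set be the number of types in it. Giving each agent all copies of one type is envy-free, yet only $1/n$-\MMS. We instead maximize a Nash product in which single goods get a bonus of $4/3$. The bonus ensures that no good makes up most of the value of a larger bundle. As a result we can weigh the goods so that every non-singleton bundle has weight $1$, while no agent values a set of weight $1$ much above her own bundle. The same weights serve for all groups.

\noindent\textbf{Related Work.} For additive valuations, $7/9$-\MMS{} allocations exist \cite{HZ25}, and no factor above $20/21$ is possible \cite{EG26}. The latter bound also applies to \GMMS. Starting from a Nash-optimal matching is an idea of Farhadi et al.~\cite{FHLSY21}, which also underlies the recent $1/\sqrt2$-\EFX{} algorithm of Afshinmehr et al.~\cite{EFX26}.

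\noindent\textit{Beyond additivity.} Constant \MMS{} guarantees are known for submodular \cite{BK20} and XOS valuations \cite{GHSSY22}, and recently for subadditive ones \cite{Sub26a,Sub26b}. For XOS valuations no factor above $1/2$ is possible \cite{GHSSY22}. Our exchange argument is related to that of Ghodsi et al.~\cite{GHSSY22}, who maximize a sum of valuations truncated according to the maximin shares. Such a truncation needs targets that are fixed in advance, which \GMMS{} does not provide. The plain Nash product guarantees only a $\Theta(1/\sqrt n)$ fraction of the maximin share, even for additive agents \cite{CKMPSW19}. Scores that favor small bundles have been used for additive valuations in \cite{EFX26,AKS26,AKMV26}.

\section{Preliminaries}

An instance consists of a set $N$ of $n$ agents, a set $M$ of $m$ goods, and a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$ for each agent $i$. We write $v_i(g)$ for $v_i(\{g\})$. A valuation $v$ is \emph{additive} if $v(S)=\sum_{g\in S}v(g)$ for all $S$. It is \emph{submodular} if $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T$. It is \emph{XOS} if it is the maximum of finitely many nonnegative additive functions. Each class contains the previous one, and all of these valuations are \emph{subadditive}, i.e., $v(S\cup T)\le v(S)+v(T)$.

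A \emph{partial allocation} $\A=(A_1,\dots,A_n)$ consists of disjoint bundles. Its \emph{pool} $\pool(\A)$ is the set of unallocated goods, and $\A$ is \emph{complete} if the pool is empty. For $J\subseteq N$ we let $A_J=\bigcup_{j\in J}A_j$. The \emph{Nash welfare} of $\A$ is $(\prod_iv_i(A_i))^{1/n}$.

\subsection{Share-based fairness notions}

\begin{definition}
For $S\subseteq M$, let $\mu_i(k,S)$ be the maximum of $\min_jv_i(P_j)$ over all partitions $(P_1,\dots,P_k)$ of $S$ into $k$ possibly empty parts. An allocation $\A$ is $\alpha$-\GMMS{} if $v_i(A_i)\ge\alpha\,\mu_i(|J|,A_J)$ for all $J\subseteq N$ and all $i\in J$.
\end{definition}

Imposing this only for $J=N$, on a complete allocation, gives $\alpha$-\MMS. We use the following standard fact.

\begin{lemma}[\cite{BL16,ABM18}]\label{lem:mono}
Let $k\ge2$, and let $X$ be contained in one part of a partition that attains $\mu_i(k,S)$. Then $\mu_i(k-1,S\setminus X)\ge\mu_i(k,S)$.
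\end{lemma}
\begin{proof}
Delete $X$ and merge the rest of its part into any other part.
\end{proof}

The lemma applies to every $X\subseteq S$ with $|X|\le1$. So $\mu_i(|J|,A_J)$ does not decrease when we delete from $J$ an agent other than $i$ who holds at most one good. We call a group $J\ni i$ \emph{reduced} for $i$ if all its other members hold at least two goods. Only reduced groups need to be checked.

\subsection{Envy-based fairness notions}

\begin{definition}
An allocation $\A$ is $\alpha$-\EFO{} if, for all $i,j$ with $A_j\ne\emptyset$, the inequality $v_i(A_i)\ge\alpha\,v_i(A_j\setminus\{g\})$ holds for some $g\in A_j$. It is $\alpha$-\EFX{} if the inequality holds for every $g\in A_j$.
\end{definition}

We use envy-cycle elimination \cite{LMMS04} with thresholds $t_1,\dots,t_n\ge0$, as in \cite{Kurokawa17,AKS26}. Given the current allocation, draw an edge from $i$ to $j$ when $v_i(A_j)>\max\{v_i(A_i),t_i\}$. The following step is repeated while the pool is nonempty. If the graph has a cycle, every agent on it takes the bundle of her successor. Otherwise, a good from the pool is given to an agent with no incoming edge.

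\begin{lemma}[\cite{LMMS04,Kurokawa17,AKS26}]\label{lem:ece}
Started from a partial allocation $\B$, this procedure takes $O(mn^2)$ steps and returns a complete allocation $\A$ with the following properties.
\begin{enumerate}[label=\textup{\alph*)}]
\item $v_i(A_i)\ge v_i(B_i)$ for every $i$.
\item For every $i$, either $B_i\subseteq A_i$ or $v_i(A_i)>t_i$.
\item Every bundle $X$ of $\A$ is either a bundle of $\B$, or contains a good $g\in\pool(\B)$ such that $v_i(X\setminus\{g\})\le\max\{v_i(A_i),t_i\}$ for all $i$. In the latter case we say that $X$ \emph{grew}.
\end{enumerate}
\end{lemma}
\begin{proof}
No agent's value ever decreases, and an agent on a cycle receives more than her threshold. This gives a) and b). For c), let $g$ be the last good added to $X$. At that moment the owner of $X\setminus\{g\}$ had no incoming edge, and the agents' values have not decreased since. Finally, the bundles are fixed between two insertions and every rotation strictly improves its participants, so at most $n^2$ rotations occur in a row.
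\end{proof}

\subsection{Matchings and prices}

A \emph{positive matching} gives every agent a distinct good that she values positively. We may assume that one exists, by a reduction that is also used in \cite{EFX26,AKS26}.

\begin{lemma}\label{lem:red}
Given a subadditive instance, we can compute in polynomial time a possibly empty subinstance $(N',M')$ with a positive matching, and an allocation of $M\setminus M'$ to $N\setminus N'$, with the following property. For $\alpha\le1$, adding these bundles to a complete allocation of the subinstance preserves each of $\alpha$-\GMMS, $\alpha$-\EFO{} and $\alpha$-\EFX.
\end{lemma}
\begin{proof}
Take a maximum matching in the graph that joins each agent to the goods she values positively. Let $N_0$ consist of the unmatched agents and all agents reachable from them by alternating paths. Let $M_0$ be the set of neighbors of $N_0$. There is no augmenting path, so each good of $M_0$ is matched to an agent of $N_0$, and we give it to her. The remaining edges form a positive matching of $N'=N\setminus N_0$ into $M'=M\setminus M_0$. If $N'=\emptyset$, the goods outside $M_0$ are worthless to everybody. In that case we give them to an unmatched agent and set $M'=\emptyset$.

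By subadditivity, an agent $i\in N_0$ has value $0$ for every bundle with at least two goods. Hence her envy conditions hold, and $v_i(A_J)=v_i(A_i)$ for every group $J$ that is reduced for her. If $N'\ne\emptyset$, every agent of $N_0$ holds at most one good. Such bundles affect neither the envy conditions nor the reduced groups of the agents in $N'$.
\end{proof}

Our additive algorithm starts from the following result, which is the case $c=3/2$ of \cite[Theorem 3.1]{AKS26}.

\begin{theorem}[\cite{AKS26}]\label{thm:market}
Consider an additive instance with a positive matching. There are a partial allocation $\D$ in which every bundle has one or two goods, a positive rescaling of each valuation, and a price $p_g\ge1$ for each singleton bundle $\{g\}$ of $\D$, such that after rescaling:
\begin{enumerate}[label=\textup{(M\arabic*)}]
\item every agent values each singleton bundle $\{g\}$ at most $p_g$, and its owner values it at exactly $p_g$;
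\item every agent values each good of $\pool(\D)$, and each good of a two-good bundle, at most $1$;
\item the owner of a two-good bundle values it at exactly $3/2$;
\item every agent values any two distinct goods of $\pool(\D)$ at most $3/2$ in total.
\end{enumerate}
For rational values, these can be computed in strongly polynomial time.
\end{theorem}

Rescaling does not affect any of our fairness notions.

\section{A Threshold Algorithm and an $\alpha_n$-\GMMS{} Guarantee}

In this section all valuations are additive. Algorithm~\ref{alg} has a parameter $\tau\in[1,4/3]$. It computes the allocation $\D$ of Theorem~\ref{thm:market} and lets the set $R$ of owners of cheap singletons pick one more good each. This produces an allocation $\B$, which is then completed by envy-cycle elimination. The algorithm differs from the $2/3$-\GMMS{} algorithm of \cite{AKS26} through the thresholds in line~\ref{line:t}.

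\begin{algorithm}[ht]
\DontPrintSemicolon
Compute $\D$ and the prices of Theorem~\ref{thm:market}, and rescale the valuations\;
Let $R$ be the set of agents $i$ with $D_i=\{f_i\}$ and $p_{f_i}<3/2$\;
Set $\B=\D$, and $t_i=0$ for all $i\in N$\;
\For{$i\in R$ in nondecreasing order of $p_{f_i}$}{
  Add to $B_i$ agent $i$'s favorite good in $\pool(\B)$, if the pool is nonempty\;
  Let $s_i$ be her value for that good, with $s_i=0$ if there was none\;
  $t_i=\tau\cdot\big(v_i(f_i)+s_i/2\big)$\label{line:t}\;
}
\Return the allocation $\A$ obtained from $\B$ by envy-cycle elimination with thresholds $t_i$\;
\caption{Price-Draft-and-Eliminate$(N,M,\tau)$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every instance with $n\ge3$ additive agents has a complete allocation that is $\alpha_n$-\GMMS, $(1-\frac1{2n})$-\EFO{} and $3/5$-\EFX, where
\[
\alpha_n=\frac4{3+\sqrt{9-8/n}}>\frac23+\frac4{27n}.
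\]
For rational values it can be computed in strongly polynomial time.
\end{theorem}

We treat the agents outside $R$ and those in $R$ in separate lemmas. In both, the instance has a positive matching and $\A$ is the output of Algorithm~\ref{alg}. For the agents outside $R$, averaging suffices.

\begin{lemma}[Agents in $N\setminus R$]\label{lem:rich}
Let $i\notin R$, and let $J\ni i$ be a group of size $k$. Then
\[
\mu_i(k,A_J)\le\max\Big\{\frac43,\ 1+\frac{k-1}{2k}\Big\}\cdot v_i(A_i).
\]
Moreover, $v_i(X)\le\frac53v_i(A_i)$ for every bundle $X$ that grew.
\end{lemma}
\begin{proof}
Let $u=v_i(A_i)$. By (M1), (M3) and Lemma~\ref{lem:ece}a), we have $u\ge3/2$. For each bundle $X$ of $\A$ with at least two goods, we define a number $e_X$ such that $v_i(X)\le u+e_X$.
\begin{itemize}[leftmargin=20pt]
\item If $X$ grew, let $e_X=v_i(g)$ for the good $g$ of Lemma~\ref{lem:ece}c). The bound holds because $t_i=0$.
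\item If $X=\{f_j,g\}$, where $g$ is the pick of some $j\in R$, let $e_X=v_i(g)$. The bound holds because $v_i(f_j)\le p_{f_j}<3/2$.
\item If $X$ is a two-good bundle of $\D$, let $e_X=1/2$. The bound holds because $v_i(X)\le2$ by (M2).
\end{itemize}
In the first two cases $g\in X\cap\pool(\D)$, so different bundles give different goods. By (M2) and (M4), every $e_X$ is at most $1$ and any two of them sum to at most $3/2$. In particular $v_i(X)\le u+1\le\frac53u$.

The bound claimed for $\mu_i$ is nondecreasing in $k$, so we may assume that $J$ is reduced. The case $k=1$ is trivial. If $k=2$, then $\mu_i(2,A_J)\le(2u+1)/2\le\frac43u$. If $k\ge3$, the $k-1$ numbers $e_X$ of the other bundles have average at most $3/4\le u/2$. Hence
\[
\mu_i(k,A_J)\le\frac{v_i(A_J)}k\le u+\frac{k-1}{2k}\,u.\qedhere
\]
\end{proof}

An agent of $R$ may value some bundles at almost twice her own, so averaging alone fails for her. We delete such \emph{heavy} bundles until each remaining one can be paired with a bundle that grew. At most one heavy bundle is left without a partner. This can happen only if the agent has given up her matched good, and in that case she has passed her threshold.

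\begin{lemma}[Agents in $R$]\label{lem:poor}
Let $i\in R$, and let $J\ni i$ be a group of size $k$. Then
\[
\mu_i(k,A_J)\le\max\Big\{\frac12+\frac1\tau,\ 1+\tau\,\frac{k-1}{2k}\Big\}\cdot v_i(A_i).
\]
Moreover, $v_i(X)\le\frac53v_i(A_i)$ for every bundle $X$ that grew.
\end{lemma}
\begin{proof}
Divide $v_i$, $s_i$ and $t_i$ by $p_{f_i}\ge1$, and write $u=v_i(A_i)$, $s=s_i$ and $t=t_i$ in the new units. Then
\begin{equation}\label{eq:basic}
v_i(f_i)=1,\qquad 0\le s\le1,\qquad u\ge1+s,\qquad t=\tau(1+s/2).
\end{equation}
Every good that is still in the pool after $i$'s turn is worth at most $s$ to her. Let $L=\max\{u,t\}+s$. Each bundle of $\A$ with at least two goods is of one of three kinds.
\begin{itemize}[leftmargin=20pt]
\item A \emph{heavy} bundle is a two-good bundle of $\D$, or a bundle $B_j$ of an agent $j\in R$ who picked no later than $i$. By (M1), (M2) and the picking order, each of its two goods is worth at most $1$.
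\item A \emph{late} bundle is a bundle $B_j$ of an agent $j\in R$ who picked after $i$. Its matched good $f_j$ is worth at most $3/2$, and its other good at most $s$.
\item A \emph{grown} bundle is one that grew. By Lemma~\ref{lem:ece}c), it is worth at most $L$.
\end{itemize}
We first show that
\begin{equation}\label{eq:avg}
\max\Big\{L,\ \frac{2+L}2,\ \frac32+s\Big\}\le\Big(1+\frac\tau2\Big)u .
\end{equation}
By \eqref{eq:basic}, $\frac32+s\le\frac32u$. Suppose that $u\ge t$. Since $s\le u/2$ and $2+s\le2u$, both $L=u+s$ and $(2+L)/2$ are at most $\frac32u$. Suppose instead that $u<t$. Then
\[
L=\tau+\Big(1+\frac\tau2\Big)s\le\Big(1+\frac\tau2\Big)(1+s)
\qquad\text{and}\qquad
\frac{2+L}2=\Big(1+\frac\tau2\Big)\Big(1+\frac s2\Big).
\]
This proves \eqref{eq:avg}. As $\tau\le4/3$, it also proves the last claim of the lemma.

\emph{Deleting heavy bundles.} As before, we may assume that $J$ is reduced. Let $h$, $d$ and $\ell$ be the numbers of heavy, late and grown bundles held by $J\setminus\{i\}$, so that $k=1+h+d+\ell$. Let $e=1$ if $f_i\in A_i$, and $e=0$ otherwise.

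We obtain an additive function $w\ge v_i$ by raising both goods of each of these $h$ heavy bundles to value $1$, and the matched good of each of these $d$ late bundles to value $3/2$. We \emph{mark} all these goods, and we also mark $f_i$ if $e=1$. There are $2h+d+e$ marked goods, each of $w$-value at least $1$. Under $w$, the bundle $A_i$ is worth $u$, a heavy bundle is worth $2$, a late one at most $\frac32+s$, and a grown one at most $L$. Write $\mu_w$ for maximin shares under $w$. It is enough to bound $\mu_w(k,A_J)$.

Suppose that $h>\ell+1-e$. Then $h\ge1$, and there are more than $k$ marked goods. So two marked goods $g,g'$ lie in the same part of a partition attaining $\mu_w(k,A_J)$. Let $H$ be one of the $h$ heavy bundles. Then
\[
\mu_w(k,A_J)\le\mu_w(k-1,A_J\setminus\{g,g'\})\le\mu_w(k-1,A_J\setminus H).
\]
The first inequality is Lemma~\ref{lem:mono}. For the second, we turn $A_J\setminus\{g,g'\}$ into $A_J\setminus H$ by replacing the goods of $H\setminus\{g,g'\}$ one for one with those of $\{g,g'\}\setminus H$. The former have value $1$ and the latter have value at least $1$. Thus we may delete the owner of $H$ from $J$.

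We repeat this for as long as possible. The claimed bound is nondecreasing in $k$, so we keep the same notation for the final group, which satisfies $h\le\ell+1-e$.

\emph{Case 1: $h\le\ell$.} Pair each heavy bundle with a different grown bundle. The two bundles of a pair have average value at most $(2+L)/2$. So, by \eqref{eq:avg}, the $k-1$ bundles other than $A_i$ have average value at most $(1+\tau/2)u$. Therefore
\[
\mu_w(k,A_J)\le\frac{u+(k-1)(1+\tau/2)u}k=\Big(1+\tau\,\frac{k-1}{2k}\Big)u.
\]

\emph{Case 2: $h=\ell+1$.} Now $e=0$, so $u>t$ by Lemma~\ref{lem:ece}b). Hence $L=u+s$ and $1+s/2\le u/\tau$. Pair one heavy bundle with $A_i$ and the others with the grown bundles. Only late bundles remain unpaired. The two bundles of each pair have average value at most
\[
\frac{2+u+s}2=\frac u2+\Big(1+\frac s2\Big)\le\frac u2+\frac u\tau .
\]
Each late bundle is worth at most
\[
\frac32+s=\frac{1+s}2+\Big(1+\frac s2\Big)\le\frac u2+\frac u\tau .
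\]
It follows that $\mu_w(k,A_J)\le w(A_J)/k\le(\frac12+\frac1\tau)u$.
\end{proof}

It remains to balance the two cases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=4/(1+\sqrt{9-8/n})$. For $n\ge3$ this number lies in $[1,4/3]$. It is the positive root of $(n-1)\tau^2+n\tau-2n=0$, and so
\[
1+\tau\,\frac{n-1}{2n}=\frac12+\frac1\tau=\frac{3+\sqrt{9-8/n}}4=\frac1{\alpha_n}.
\]
The leftmost expression is at least $4/3$ because $n\ge3$. Apply Lemma~\ref{lem:red}, and run Algorithm~\ref{alg} with this $\tau$ on the resulting subinstance. Every group has at most $n$ members, so Lemmas~\ref{lem:rich} and~\ref{lem:poor} show that the output is $\alpha_n$-\GMMS. From $\sqrt{9-8/n}<3-\frac4{3n}$ we get $\alpha_n>\frac{6n}{9n-2}>\frac23+\frac4{27n}$.

For the envy guarantees, fix an agent $i$ of the subinstance. In the units of Theorem~\ref{thm:market}, her value $u=v_i(A_i)$ satisfies $u\ge1$ and $t_i\le\tau u$. A two-good bundle of $\B$ contains a good worth at most $1$ to her, and its other good is worth at most $3/2$. So it satisfies her \EFO{} and $2/3$-\EFX{} conditions. A bundle that grew is worth at most $\frac53u$ by the two lemmas, and at most $\tau u$ without its last good. Hence the allocation is $3/5$-\EFX{} and $(1/\tau)$-\EFO. Since $\sqrt{9-8/n}\ge3-2/n$, we have $1/\tau\ge1-\frac1{2n}$.

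The running time follows from Theorem~\ref{thm:market} and Lemmas~\ref{lem:ece} and~\ref{lem:red}. The number $\tau$ is only ever compared with a nonnegative rational $x$, and this is decided exactly by the sign of $(n-1)x^2+nx-2n$.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:rich} and~\ref{lem:poor} depend on the size of the group and not on $n$. For any $k\ge3$ and any number of agents, the choice $\tau=4/(1+\sqrt{9-8/k})$ therefore gives the factor $\alpha_k$ in all groups of size at most $k$, and the factor $2/(2+\tau)$ in all groups.
\end{remark}

\section{Constant Guarantees Beyond Additive Valuations}

We now drop additivity. The guarantees in this section do not depend on $n$.

\subsection{XOS valuations}

\begin{theorem}\label{thm:xos}
Every instance with XOS valuations has a complete $9/52$-\GMMS{} allocation whose Nash welfare is at least $3/4$ of the optimum.
\end{theorem}

Define the \emph{score} of a nonempty set and the \emph{potential} of a partial allocation by
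\[
F_i(S)=\max\Big\{v_i(S),\ \tfrac43\max_{g\in S}v_i(g)\Big\},\qquad \Phi(\B)=\prod_{i\in N}F_i(B_i),
\]
and let $F_i(\emptyset)=0$. By monotonicity, $v_i\le F_i\le\frac43v_i$. We only consider partial allocations of positive potential. One exists whenever there is a positive matching.

If $F_j(B_j)=\frac43v_j(g)$ for some $g\in B_j$, we can replace $B_j$ by $\{g\}$ without changing the potential. We call $\B$ \emph{trimmed} once this has been done for every agent. In a trimmed allocation, each bundle is either a singleton or a \emph{bag}. A bag $B_j$ has at least two goods and satisfies
\[
F_j(B_j)=v_j(B_j)>\tfrac43v_j(g)\quad\text{for all }g\in B_j .
\]
For each bag $B_j$, the XOS property gives a nonnegative additive function $a_j\le v_j$ with $a_j(B_j)=v_j(B_j)$.

Fix an agent $i$, and let $X_i$ be the union of $B_i$, the pool and all bags. We define additive weights $y_i$ on $X_i$ by
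\[
y_i(g)=\begin{cases}a_j(g)/v_j(B_j)&\text{if $g$ lies in a bag $B_j$ with }j\ne i,\\ 0&\text{if }g\in B_i\cup\pool(\B).\end{cases}
\]
Every bag of another agent has weight $1$, and every good has weight below $3/4$. The first lemma says that a valuable set of small weight lets us increase the potential.

\begin{lemma}\label{lem:move}
Let $\B$ be trimmed, and let $S\subseteq X_i$ satisfy $y_i(S)<1$. Define $\B'$ by $B'_i=S$ and $B'_j=B_j\setminus S$ for $j\ne i$. Then
\[
\frac{\Phi(\B')}{\Phi(\B)}\ge\frac{F_i(S)\,(1-y_i(S))}{\frac43\,v_i(B_i)} .
\]
\end{lemma}
\begin{proof}
The singletons of the other agents are untouched. For a bag $B_j$ with $j\ne i$, let $z_j=y_i(S\cap B_j)$. Then $F_j(B'_j)\ge a_j(B_j\setminus S)=(1-z_j)F_j(B_j)$. The claim follows from $\prod_j(1-z_j)\ge1-\sum_jz_j=1-y_i(S)$ and $F_i(B_i)\le\frac43v_i(B_i)$.
\end{proof}

This bound is useless for sets of weight close to $1$. The next lemma extracts a suitable piece from such a set.

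\begin{lemma}\label{lem:split}
Let $\B$ be trimmed, and let $P\subseteq X_i$ satisfy $y_i(P)\le1$. With polynomially many value queries and steps, we can find $S\subseteq P$ such that $y_i(S)<1$ and
\[
F_i(S)\,(1-y_i(S))\ge\tfrac3{13}\,v_i(P).
\]
\end{lemma}
\begin{proof}
Write $y=y_i$. We split $P$ into at most three pieces, each of weight below $1$. Let $Q$ be the largest value of $F_i(S)(1-y(S))$ over the pieces $S$. A piece of weight $z$ is worth at most $Q/(1-z)$. If the piece is a single good, it is worth at most $\frac34Q/(1-z)$. By subadditivity, $v_i(P)$ is at most the sum of these bounds, so it suffices to make this sum at most $\frac{13}3Q$.

If $y(P)\le3/5$, we use $P$ as the only piece, and the sum is at most $\frac52Q$. Otherwise, list the goods of $P$ in nonincreasing order of weight. Let $T\cup\{g\}$ be the shortest prefix of weight at least $2/5$, where $g$ is its last good and $g\notin T$. Let $U$ be the rest of $P$, and let $z=y(T\cup\{g\})$. Note that $y(U)\le1-z$.

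\emph{Case 1: $z\le3/5$.} We use the pieces $T\cup\{g\}$ and $U$. As $z\in[\frac25,\frac35]$, the sum is at most
\[
\Big(\frac1{1-z}+\frac1z\Big)Q\le\frac{25}6\,Q .
\]

\emph{Case 2: $z>3/5$ and $T=\emptyset$.} We use the pieces $\{g\}$ and $U$. Here $z=y(g)\in[\frac35,\frac34]$, so by convexity the sum is at most
\[
\Big(\frac{3/4}{1-z}+\frac1z\Big)Q\le\max\Big\{\frac{85}{24},\frac{13}3\Big\}Q=\frac{13}3\,Q .
\]

\emph{Case 3: $z>3/5$ and $T\ne\emptyset$.} We use the pieces $T$, $U$ and $\{g\}$. We have $y(g)\le y(T)<2/5$ and $y(U)<2/5$, and the three weights add up to at most $1$. The sum is
\[
\Big(\frac1{1-y(T)}+\frac1{1-y(U)}+\frac{3/4}{1-y(g)}\Big)Q .
\]
The expression in parentheses is convex and increasing in the three weights. Over the points of $[0,\frac25]^3$ with coordinate sum at most $1$, it is therefore maximized at a permutation of $(\frac25,\frac25,\frac15)$. Its values there are $\frac{205}{48}$ and $\frac{25}6$, and both are below $\frac{13}3$.
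\end{proof}

The last lemma turns a bound on sets of weight at most $1$ into a guarantee for all groups.

\begin{lemma}\label{lem:complete}
Let $\B$ be trimmed and let $\rho\ge1$. Suppose that $v_i(P)\le\rho\,v_i(B_i)$ for every agent $i$ and every $P\subseteq X_i$ with $y_i(P)\le1$. Give the whole pool to the owner of some bag, or to an arbitrary agent if there is no bag. The resulting complete allocation $\A$ is $(1/\rho)$-\GMMS.
\end{lemma}
\begin{proof}
Fix an agent $i$, a group $J$ of size $k\ge2$ that is reduced for her, and a partition of $A_J$ into $k$ parts. Since $v_i(A_i)\ge v_i(B_i)$, it suffices to find a part $P\subseteq X_i$ with $y_i(P)\le1$.

Suppose that $\B$ has a bag. Then the singletons of $\B$ remain singletons in $\A$, so every agent of $J\setminus\{i\}$ owns a bag. Hence $A_J\subseteq X_i$ and $y_i(A_J)=k-1$, and some part has weight below $1$.

Suppose that $\B$ has no bag. Then $J=\{i,j\}$, where $j$ is the agent who received the pool. One of the two parts avoids the unique good of $B_j$. That part is contained in $B_i\cup\pool(\B)$, so its weight is $0$.
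\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
If there is no positive matching, then every allocation has Nash welfare $0$ by subadditivity. So, by Lemma~\ref{lem:red}, we may assume that there is one. Let $\B$ be a trimmed partial allocation of maximum potential. Consider an agent $i$ and a set $P\subseteq X_i$ with $y_i(P)\le1$. Applying Lemma~\ref{lem:move} to the set $S$ of Lemma~\ref{lem:split} gives a partial allocation $\B'$ with
\begin{equation}\label{eq:gain}
\frac{\Phi(\B')}{\Phi(\B)}\ge\frac9{52}\cdot\frac{v_i(P)}{v_i(B_i)} .
\end{equation}
The left side is at most $1$. Hence Lemma~\ref{lem:complete} applies with $\rho=52/9$, and it yields a complete $9/52$-\GMMS{} allocation $\A$. For any allocation $\mathcal O=(O_1,\dots,O_n)$,
\[
\prod_iv_i(O_i)\le\Phi(\mathcal O)\le\Phi(\B)\le\big(\tfrac43\big)^n\prod_iv_i(A_i),
\]
which is the bound on the Nash welfare.
\end{proof}

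\subsection{Submodular valuations in polynomial time}

The proof above only needs a local optimum. Moreover, an improving move can be found by solving a knapsack problem, without examining any group.

\begin{theorem}\label{thm:sub}
Suppose that the valuations are monotone and submodular, take integer values at most $V$, and are given by value oracles. Then a complete $1/10$-\GMMS{} allocation can be computed in time polynomial in $n$, $m$ and $\log(V+2)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:red}, and let $\B$ initially be a positive matching. We repeat the following round.

First trim $\B$. For each bag $B_j=\{g_1,\dots,g_r\}$, set
\[
a_j(g_q)=v_j(\{g_1,\dots,g_q\})-v_j(\{g_1,\dots,g_{q-1}\}),
\]
and let $a_j$ be $0$ outside $B_j$. Then $a_j(B_j)=v_j(B_j)$, and $a_j\le v_j$ by submodularity and monotonicity. This defines the weights $y_i$.

Sviridenko's algorithm \cite{Sviridenko04} maximizes a monotone submodular function under a knapsack constraint within a factor $1-1/\mathrm e$, in polynomial time with value queries. For each agent $i$, use it to find a set $P_i\subseteq X_i$ with $y_i(P_i)\le1$ whose value is within this factor of the best such set. If $v_i(P_i)>6\,v_i(B_i)$ for some $i$, replace $\B$ by the allocation $\B'$ that Lemmas~\ref{lem:split} and~\ref{lem:move} produce from $P_i$, and start a new round. Otherwise, stop.

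By \eqref{eq:gain}, each replacement multiplies the potential by more than $54/52$. The potential starts at a value of at least $1$ and never exceeds $(4V/3)^n$, so there are $O(n\log(V+2))$ rounds. When we stop, the hypothesis of Lemma~\ref{lem:complete} holds with $\rho=6/(1-1/\mathrm e)<10$.
\end{proof}

\section{Discussion}

For additive valuations, $2/3$ is not the optimal \GMMS{} factor for any fixed number of agents. We do not know whether it is optimal in the limit. Our analysis meets this value in two separate places. An agent may see many grown bundles whose last good is worth half of her own bundle. She may also see many pairs of large goods, together with equally many finely divisible bundles. A constant improvement along these lines would have to deal with both situations. It is also open whether the factor $\alpha_n$ is compatible with exact \EFO.

For XOS valuations, the best \GMMS{} factor now lies between $9/52$ and $1/2$. Our proof uses more than subadditivity only to define the weights. Given the recent constant \MMS{} guarantees for subadditive valuations \cite{Sub26a,Sub26b}, it is natural to ask whether they admit a constant groupwise guarantee as well.

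\end{document}
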